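# Constant-Factor Optimal Waiting for Query-Based Tracking of Markov Sources under Two-Way Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor tracks a continuous-time Markov chain (CTMC) by sending queries. Queries and replies suffer independent random delays with finite means. The optimal waiting time between a reply and the next query is known only through a semi-Markov decision process. We give an explicit rule: query again once the expected error accumulated since the last sample equals the error expected over one round trip. For every non-explosive CTMC and all such delay distributions, the fraction of time in error under this rule is at most 33 times that of any policy with one outstanding query. It is at most 174 times that of any policy that pipelines queries over first-come first-served links. For finite irreducible chains, we also determine the optimal error, up to universal constants, as an explicit sum over the states. The perceived age of the replies is worth only a constant factor, whereas state-independent waiting, greedy waiting and the martingale estimator can each lose an unbounded factor.

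## I. Introduction

Users of a shared computing resource often learn its state by asking for it. When the state $X(t)$ is a CTMC and $\hat X(t)$ is the user's estimate, the quality of tracking is commonly measured by the mean binary freshness (MBF), $\mathbb E[\Delta]$. We work with its complement, the long-run error

$$\mathcal E=1-\mathbb E[\Delta]=\liminf_{T\to\infty}\frac{R(T)}{T},\qquad R(T)=\mathbb E\int_0^T \mathbb 1\{X(t)\ne\hat X(t)\}\,dt. \tag{1}$$

Liyanaarachchi, Ulukus and Akar [1] showed that when queries and replies are randomly delayed, the monitor can lower this error by waiting before its next query. They solve the problem analytically when the wait ignores the sampled state. Once the wait depends on the state, it changes which states are sampled later, and the decisions at all states become coupled. For this case, [1] gives a semi-Markov decision process (SMDP), and a greedy policy that ignores the coupling. Two basic questions remain. How small can the error be for a given source and channel? Is there an explicit policy that always comes close to it?

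We answer both up to universal constants, for independent delays with finite means.

1. We give a threshold policy whose threshold at state $i$ solves one scalar equation in the $i$th row of the transition matrix. For every non-explosive CTMC, its error is within a factor 33 of that of every stop-and-wait policy, with any estimator (Theorem 1).
2. The same policy is within a factor 174 of every policy that sends queries at will through first-come first-served (FCFS) links (Theorem 2).
3. A variant that never uses the perceived age is within a factor 256 of every stop-and-wait policy (Theorem 3).
4. For finite irreducible chains, the optimal stop-and-wait error lies between $\Lambda/27$ and $300\Lambda$, where $\Lambda$ is an explicit sum over the states (Theorem 4).
5. No such guarantee holds for state-independent waiting, greedy waiting, or stationary waiting with the martingale estimator, even with three states (Theorem 5).

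The constants do not depend on the number of states, the mixing time or the tails of the delays, and we do not assume reversibility. Since the guarantees are multiplicative in the error, they are informative when accurate tracking is possible.

## II. Related Work

Query-based sampling of CTMCs under binary freshness was studied in [2] with Poisson queries and no delay. Estimators that approach the maximum a posteriori (MAP) rule, and state-dependent query rates, were added in [3], again without delay. In discrete time with a fixed cost per query, [4] computes optimal thresholds by policy iteration and shows that a myopic rule can be arbitrarily bad. Pull-based policies for the age of incorrect information, with delays of zero or one slot, appear in [5]. The closest work is [1], whose model we adopt. The survey [6] points out its assumption that a query is sent only after the previous reply. We know of no earlier approximation guarantee for this model.

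Threshold waiting is optimal for the age of information under one-way delay [7] and, among stop-and-wait policies, under two-way delay [8]. There the cost of a cycle does not depend on the sampled value, so no coupling arises.

Acting when an accumulated cost reaches the price of acting is the ski-rental principle [9], also used for acknowledgments [10] and inventory control [11]. Our rule follows it. Here, however, queries are free. Their implicit price depends on the unobserved state, so two policies pay different prices at different times. Lemma 3 overcomes this. It rests on Lemma 1, which is in the spirit of the inequalities of Blackwell and Freedman [12] for a diagonal entry $P_{i,i}(t)$, but concerns the largest entry of a row.

## III. System Model

Let $X(t)$ be a non-explosive CTMC on a finite or countable set, with generator $Q$, transition probabilities $P_{i,j}(t)$ and any initial distribution. The first sample is taken at time $0$. Query $k\ge1$ has forward delay $Y_k$, and the source is sampled when it arrives. Reply $k\ge 0$ carries the sample and its timestamp, and has backward delay $D_k$. The $Y_k$ are copies of a random variable $Y\ge0$, and the $D_k$ are copies of $D\ge 0$. All delays are independent of each other and of $X$. The round trip $Z=Y+D$ satisfies $0<\mathbb E[Z]<\infty$.

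A *policy* chooses the query times and the estimate from the replies received so far and from private randomness. We consider two classes.

- A *stop-and-wait* policy sends query $k+1$ only after receiving reply $k$, as in [1]. We write $\mathcal E^*$ for the infimum of $\mathcal E$ over this class.
- A *pipelined* policy may send queries at any time, finitely many in any bounded interval. Each direction is a single-server FCFS queue, with service times $Y_k$ and $D_k$. This class contains the first.

We impose no cap on waiting times, so our lower bounds also hold under any cap $W_{max}$.

Let $\hat x_i(t)\in\arg\max_jP_{i,j}(t)$ be the MAP estimate from a sample $i$ of age $t$, with ties broken in a fixed order. Define

$$m_i(t)=1-\max_jP_{i,j}(t),\qquad M_i(t)=\int_0^tm_i(s)\,ds,\qquad h_i(t)=1-P_{i,i}(t). \tag{2}$$

Thus $m_i$ is the error of the MAP estimator. The martingale estimator, which holds the last sample, has error $h_i\ge m_i$. For a random delay $A$, put $c_i^A=\mathbb E[M_i(A)]$. We call $c_i=c_i^Z$ the *price* of state $i$.

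## IV. Bounds on the Error Between Samples

The function $m_i$ need not be monotone or concave. Nevertheless, its integral grows at most quadratically.

**Lemma 1.** *For every state $i$ and every $t\ge0$,*

$$t\min\{m_i(t),\tfrac12\}\le 2M_i(t). \tag{3}$$

*For $t\ge z>0$,*

$$m_i(t)\le \frac{4t}{z^2}M_i(z),\qquad M_i(t)\le\frac43\,\frac{t^2}{z^2}M_i(z). \tag{4}$$

*For $t_1,\dots,t_n\ge0$,*

$$M_i(t_1+\dots+t_n)\le\frac43\Big(\sum_{l}\sqrt{M_i(t_l)}\Big)^2\le\frac{4n}3\sum_lM_i(t_l). \tag{5}$$

**Remark 1.** Continuous time is essential. A discrete-time chain can move deterministically for many steps and then toss a coin.

To compare policies, we run them on the same path of $X$. Let $\mathcal G$ be the $\sigma$-field generated by all delays and all auxiliary randomness. It is independent of $X$. Let $\mathcal F_t$ be generated by $\mathcal G$ and $(X(s))_{s\le t}$.

Let $\tau$ be a stopping time, and suppose that a length $L\ge0$ and a path of guesses $g(\cdot)$ are $\mathcal F_\tau$-measurable. By the strong Markov property, on $\{\tau<\infty\}$,

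$$\mathbb E\Big[\int_\tau^{\tau+L}\mathbb 1\{X(t)\ne g(t)\}\,dt\,\Big|\,\mathcal F_\tau\Big]\ge M_{X(\tau)}(L), \tag{6}$$

with equality when $g(t)=\hat x_{X(\tau)}(t-\tau)$. Taking $X(0)=i$, $\tau=t$ and $g=\hat x_i$ gives

$$\sum_jP_{i,j}(t)M_j(z)\le M_i(t+z). \tag{7}$$

A *schedule* is a sequence of stopping times $0=\sigma_0\le\sigma_1\le\cdots$ in $[0,\infty]$, tending to infinity, such that $\sigma_{k+1}$ is $\mathcal F_{\sigma_k}$-measurable. The sampling times of any policy form a schedule, because $\sigma_{k+1}$ is determined by $\mathcal G$ and samples $0,\dots,k$. With $L_k=\min\{\sigma_{k+1},T\}-\sigma_k$, define

$$U^\sigma(T)=\mathbb E\sum_{k:\sigma_k<T}M_{X(\sigma_k)}(L_k),\qquad V_A^\sigma(T)=\mathbb E\sum_{k:\sigma_k<T}c^A_{X(\sigma_k)}. \tag{8}$$

The first is the MAP error if samples were delivered at once. The second is the total price of the samples. The next lemma shows that a policy pays both.

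**Lemma 2.** *Let $0<\mathbb E[A]<\infty$. Consider a policy and a schedule $\sigma$ such that, for every $k$:*

*(a) the estimate on $[\sigma_k,\sigma_{k+1})$ is $\mathcal F_{\sigma_k}$-measurable;*

*(b) $\sigma_{k+1}\ge\sigma_k+A_k$, where the $A_k$ are i.i.d. copies of $A$ and $A_k$ is independent of $(\sigma_k,X(\sigma_k))$.*

*Then $U^\sigma(T)\le R(T)$ and $V^\sigma_A(T)\le R(T)+o(T)$, where the $o(T)$ term depends only on the law of $A$.*

Conversely, a schedule that waits out the price of each sample cannot pay much more than any other schedule.

**Lemma 3.** *Let $\sigma$ and $\tau$ be schedules. Suppose that $M_{X(\tau_n)}(\tau_{n+1}-\tau_n)\ge c^A_{X(\tau_n)}$ whenever $\tau_n<\infty$. Then*

$$V^\tau_A(T)\le\tfrac83\big(U^\sigma(T)+V_A^\sigma(T)\big). \tag{9}$$

Lemmas 1, 2 and 3 are proved in Appendices A, B and C.

## V. Waiting Policies

### A. Balanced Waiting Policy

Let $\Gamma_i$ be the smallest solution of

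$$M_i(\Gamma_i)=\mathbb E[M_i(Z)]. \tag{10}$$

It exists because $M_i$ is continuous, $M_i(0)=0$ and $\mathbb P(M_i(Z)\ge c_i)>0$. The *balanced policy* is the stop-and-wait policy that uses the MAP estimator and, after a reply with state $i$ and age $d$, waits

$$W(i,d)=(\Gamma_i-d)^+. \tag{11}$$

For a finite chain, it belongs to the class considered in [1] whenever $W_{max}\ge\max_i\Gamma_i$.

**Theorem 1.** *For every source and all delays as in Section III, and every stop-and-wait policy with error time $R(T)$,*

$$R_{\rm bal}(T)\le33\,R(T)+o(T),$$

*where the $o(T)$ term depends only on the delay distributions. In particular, $\mathcal E_{\rm bal}\le33\,\mathcal E^*$. The inequality also holds if the competing policy uses another pair of independent delays whose sum has the law of $Z$.*

The proof is in Appendix D. By the last statement, moving delay between the two directions, with the law of the round trip fixed, changes $\mathcal E^*$ by a factor of at most 33.

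### B. Several Outstanding Queries

A pipelined policy can keep both links busy at once and can time a query before earlier replies arrive. This gains at most a constant factor.

**Theorem 2.** *For every source and all delays as in Section III, and every pipelined policy with error time $R(T)$,*

$$R_{\rm bal}(T)\le174\,R(T)+o(T),$$

*where the $o(T)$ term depends only on the delay distributions.*

The proof is in Appendix E.

### C. Age-Blind Waiting Policy

Measuring the age of a reply requires synchronized clocks. The *age-blind policy* does without it. After a reply with state $i$, it waits exactly $\Gamma_i$. It uses the estimate $\hat x_i(u)$, where $u$ is the time since that reply arrived.

**Theorem 3.** *For every source and all delays as in Section III, the age-blind policy has error at most $256\,\mathcal E^*$.*

The proof is in Appendix F.

### D. Sources With Many Components

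Suppose that $X=(X^1,\dots,X^N)$ consists of independent non-explosive CTMCs, and that each reply reports all of them. Replace the indicator in (1) by $\sum_na_n\mathbb 1\{X^n(t)\ne\hat X^n(t)\}$, with nonnegative weights summing to one. For $x=(x_1,\dots,x_N)$, set $M_x=\sum_na_nM^n_{x_n}$.

**Corollary 1.** *With this $M_x$ in (10) and componentwise MAP estimation, Theorems 1 and 2 hold with the same constants for every $N$.*

Indeed, their proofs use the loss only through (6), the bound $M_x(t)\le t$, and the second inequality in (4), which implies (5). All three are preserved by weighted averages. The SMDP for this source has exponentially many states, whereas each side of (10) is a sum of $N$ terms.

## VI. The Optimal Mean Binary Freshness

Let $X$ now be finite and irreducible, with at least two states and stationary distribution $\pi$. Then every $c_i$ is positive. Define $\mu_i>0$ by

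$$\int_0^\infty e^{-\mu_it}h_i(t)\,dt=\frac1{\mu_i}-\big[(\mu_iI-Q)^{-1}\big]_{i,i}=c_i. \tag{12}$$

The integral decreases strictly from $\infty$ to $0$ as $\mu_i$ grows, so the solution is unique. Put

$$\theta_i=\mu_ic_i,\qquad \Lambda=\sum_i\pi_i\theta_i. \tag{13}$$

Equivalently, $\theta_i=\mathbb E[h_i(\xi_i)]\le1$, where $\xi_i$ is exponential with rate $\mu_i$.

**Theorem 4.** *For every finite irreducible CTMC with at least two states, and all delays as in Section III,*

$$\frac{\Lambda}{27}\le\mathcal E^*\le\mathcal E_{\rm bal}\le300\,\Lambda. \tag{14}$$

The proof is in Appendix G. By Theorem 2, the optimal pipelined error also lies between $\Lambda/4698$ and $300\Lambda$.

**Remark 2.** The MBF expression in [1] weights the states by the distribution of the samples, which depends on the policy and can be far from $\pi$. In (13) the weights are $\pi$ itself. Thus the coupling between states can be removed from the optimal value at the cost of a constant factor.

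## VII. Comparison With Earlier Policies

For an integer $N\ge37$, let $\delta=N^{-2}$. Consider the reversible chain on $\{0,1,2\}$ with rates

$$q_{0,1}=q_{0,2}=\delta/2,\qquad q_{1,0}=q_{2,0}=1-\delta,\qquad q_{1,2}=q_{2,1}=N.$$

Let $D=0$, and let $Y=N$ with probability $N^{-2}$ and $Y=0$ otherwise. The source is usually idle and has rare bursts of fast switching. The channel is usually instantaneous and has rare stalls that outlast a burst.

The greedy policy of [1] chooses, separately for each state $i$, the wait that minimizes the ratio of expected error to expected length in a cycle starting from $i$.

**Theorem 5.** *In this example, $\mathcal E_{\rm bal}\le900\,\delta/\sqrt N$. Each of the following has error at least $\delta/18$:*

*(a) every stationary waiting policy with the martingale estimator;*

*(b) every stationary state-independent waiting policy, with any estimator;*

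*(c) the greedy policy with the MAP estimator and $W_{max}=N^2$.*

The proof is in Appendix H. Part (a) includes the policy obtained by solving the SMDP of [1] exactly under the martingale estimator.

## VIII. Conclusion

Under independent delays with finite means, waiting for one round trip's worth of MAP error is optimal up to a universal factor for every non-explosive CTMC. For finite irreducible chains, the optimal error has the order of the explicit quantity $\Lambda$. Timestamps, the division of the round trip and FCFS pipelining affect only the constant. The sampled state and the estimator can affect the order.

We have not optimized the constants, and we do not claim that the balanced policy is exactly optimal. Preemptive links, parallel links and correlated delays are not covered.

## Appendix A: Proof of Lemma 1

Start the chain at $i$ and drop this index. The law of $X(t)$ is continuous in total variation, so $m$ is continuous.

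*Proof of (3).* Fix $t>0$ and let $\beta=\min\{m(t),1/2\}$. We may assume $\beta>0$. We first show the following claim: if $a<t$ and $m(a)\le\beta/2$, then some $b\in(a,t]$ satisfies $\int_a^bm\ge\beta(b-a)/2$.

Let $k$ be the MAP state at time $a$, and let $v(s)=\mathbb P(X(s)\ne k)$. Then $v(a)\le\beta/2$ and $v(t)\ge m(t)\ge\beta$. Let $b$ be the first time after $a$ with $v(b)=\beta$. On $[a,b]$ we have $v\le1/2$, and hence $m=v$.

Take $s\in[a,b]$, and put $s'=a+b-s$ and $\gamma=1-\beta/2$. Since $s'-a=b-s$, the Markov property gives

$$v(s')\ge\gamma\,h_k(b-s),\qquad 1-\beta\ge(1-v(s))\,(1-h_k(b-s)).$$

Therefore

$$1-\beta\ge(1-v(s))\,(1-v(s')/\gamma), \tag{15}$$

and the same holds with $s$ and $s'$ exchanged.

Suppose that $v(s)+v(s')<\beta$. After exchanging them if needed, $y=v(s')<\beta/2$. The right side of (15) then strictly exceeds

$$(1-\beta+y)(1-y/\gamma)=1-\beta+y\Big(1-\frac{1-\beta+y}{\gamma}\Big)\ge1-\beta,$$

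a contradiction. So $m(s)+m(s')\ge\beta$, and integrating over $s\in[a,b]$ proves the claim.

Now let $a$ be the largest point of $[0,t]$ with $M(a)\ge\beta a/2$. Suppose $a<t$. If $m(a)>\beta/2$, continuity gives a larger such point. Otherwise the claim does. Hence $a=t$, which is (3).

*Proof of (4).* Let $\kappa=M(z)/z^2$ and $t_*=\inf\{t\ge z:M(t)\ge t/4\}$. On $[z,t_*)$, (3) forces $m(t)<1/2$ and $tm(t)\le2M(t)$. Thus $M(t)/t^2$ is nonincreasing there, which gives $M(t)\le\kappa t^2$ and $m(t)\le2\kappa t$.

If $t_*<\infty$, then $t_*/4\le M(t_*)\le\kappa t_*^2$. For $t\ge t_*$ we obtain $m(t)\le1\le4\kappa t_*\le 4\kappa t$, and

$$M(t)\le\kappa t_*^2+4\kappa t_*(t-t_*)=\tfrac43\kappa t^2-\tfrac\kappa3(2t-3t_*)^2.$$

*Proof of (5).* Let $t=\sum_lt_l>0$. By (4), $(t_l/t)\sqrt{M(t)}\le\sqrt{4M(t_l)/3}$. Sum over $l$ and square. The last inequality in (5) is Cauchy–Schwarz. ∎

## Appendix B: Proof of Lemma 2

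Apply (6) at each $\sigma_k<T$, with length $L_k$ and the policy's estimate as the guess. Summing gives $U^\sigma(T)\le R(T)$.

By the independence in (b),

$$V_A^\sigma(T)=\mathbb E\sum_{k:\sigma_k<T}M_{X(\sigma_k)}(A_k).$$

Every term but the last has $A_k\le L_k$. For any $b>0$, the last term is at most

$$A_k\le b+\sum_{j\ge0}(A_j-b)^+\,\mathbb 1\{A_0+\dots+A_{j-1}<T\}.$$

The right side has expectation $b+n(T)\,\mathbb E[(A-b)^+]$, where $n(T)=\sum_j\mathbb P(A_0+\dots+A_{j-1}<T)$. The elementary renewal theorem gives $n(T)=O(T)$. Taking $b=\sqrt T$ yields $V_A^\sigma(T)\le U^\sigma(T)+o(T)$. ∎

## Appendix C: Proof of Lemma 3

Add to $\mathcal G$ a copy $A^*$ of $A$ that is independent of $X$ and of both schedules. Fix $k$ and work on $\{\sigma_k<T\}$. Put $b=\sigma_k+L_k$, and let $g(t)=\hat x_{X(\sigma_k)}(t-\sigma_k)$ for all $t\ge\sigma_k$. By the equality case of (6), the conditional expected error of $g$ on $[\sigma_k,b+A^*)$ is $M_{X(\sigma_k)}(L_k+A^*)$.

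Let $B_n=\{\sigma_k\le\tau_n<b\}$. On $B_n$, assign to $n$ the window $[\tau_n,\tau_n+\lambda_n)$, where

$$\lambda_n=\begin{cases}\tau_{n+1}-\tau_n,&\tau_{n+1}<b,\\ A^*,&\tau_{n+1}\ge b.\end{cases}$$

Only the last window is of the second kind. So the windows are disjoint and lie in $[\sigma_k,b+A^*)$.

The event $B_n$ belongs to $\mathcal F_{\tau_n}$. On it, $g$ and $\lambda_n$ are $\mathcal F_{\tau_n}$-measurable, because $b$ and $g$ are known at $\sigma_k$ and $\tau_{n+1}$ is known at $\tau_n$. Applying (6) in each window gives

$$\mathbb E\sum_n\mathbb 1_{B_n}M_{X(\tau_n)}(\lambda_n)\le\mathbb E\big[\mathbb 1\{\sigma_k<T\}M_{X(\sigma_k)}(L_k+A^*)\big].$$

The left side is at least $\mathbb E\sum_n\mathbb 1_{B_n}c^A_{X(\tau_n)}$. For windows of the first kind, this is the hypothesis. For those of the second kind, it follows from the independence of $A^*$.

By (5), the right side is at most

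$$\tfrac83\,\mathbb E\big[\mathbb 1\{\sigma_k<T\}\big(M_{X(\sigma_k)}(L_k)+c^A_{X(\sigma_k)}\big)\big].$$

The intervals $[\sigma_k,\sigma_k+L_k)$ partition $[0,T)$, so summing over $k$ proves (9). ∎

## Appendix D: Proof of Theorem 1

Let $\tau$ be the sampling schedule of the balanced policy. If $X(\tau_n)=i$, then

$$\tau_{n+1}-\tau_n=\max\{D_n,\Gamma_i\}+Y_{n+1}\ge\Gamma_i.$$

Since $M_i(\Gamma_i)=c_i\ge\max\{c_i^Y,c_i^D\}$, Lemma 3 applies to $\tau$ for each $A\in\{Y,D,Z\}$.

Given $\tau_n$ and $X(\tau_n)=i$, the expected error between the arrivals of replies $n$ and $n+1$ is

$$C_i=\mathbb E\big[M_i(\max\{D',\Gamma_i\}+Z)-M_i(D')\big],$$

where $D'$ is a copy of $D$ independent of $Z$. If $c_i=0$, then $M_i\equiv0$ by (4), and $C_i=0$. Otherwise, condition on $D'$ and put $y=\sqrt{M_i(D')/c_i}$. We use (5) and $\mathbb E\sqrt{M_i(Z)}\le\sqrt{c_i}$.

If $D'\le\Gamma_i$, the conditional expectation is at most $\frac{16}3c_i$. If $D'>\Gamma_i$, it is at most

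$$\Big(\tfrac43(y+1)^2-y^2\Big)c_i=\Big(\tfrac{16}3+\tfrac79y^2-\tfrac49(y-3)^2\Big)c_i.$$

As $\mathbb E[y^2]\le1$, we get $C_i\le\frac{55}9c_i$. Adding the time before the first reply,

$$R_{\rm bal}(T)\le\mathbb E[D]+\tfrac{55}9V^\tau_Z(T). \tag{16}$$

Let $\sigma$ be the sampling schedule of the competing policy. Its estimate before $\sigma_{k+1}$ uses only samples $0,\dots,k$, so condition (a) of Lemma 2 holds. Condition (b) holds with $A_k=D_k+Y_{k+1}$, formed from the competitor's delays. These variables are i.i.d. with the law of $Z$, and neither $D_k$ nor $Y_{k+1}$ influences $(\sigma_k,X(\sigma_k))$. Lemmas 2 and 3 give

$$V_Z^\tau(T)\le\tfrac{16}3R(T)+o(T). \tag{17}$$

Finally, $\frac{55}9\cdot\frac{16}3=\frac{880}{27}<33$. ∎

## Appendix E: Proof of Theorem 2

We charge the two links separately, using one schedule for each. Let $\sigma_k$ be the sampling times of the pipelined policy. Let $s_k$ be the time at which reply $k$ enters service, so that $s_0=0$ and

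$$s_{k+1}=\max\{\sigma_{k+1},\,s_k+D_k\}.$$

The time $\sigma_{k+1}$ is $\mathcal F_{\sigma_k}$-measurable and $\sigma_k\le s_k$. Hence $s$ is also a schedule.

Before $\sigma_{k+1}$, and likewise before $s_{k+1}$, the monitor has received at most samples $0,\dots,k$. So both schedules satisfy condition (a) of Lemma 2.

The forward link serves one query at a time, so $\sigma_{k+1}\ge\sigma_k+Y_{k+1}$. Also $s_{k+1}\ge s_k+D_k$. Under FCFS, $Y_{k+1}$ does not influence $(\sigma_k,X(\sigma_k))$, and $D_k$ does not influence $(s_k,X(s_k))$. Thus condition (b) holds for $\sigma$ with $A=Y$ and for $s$ with $A=D$. Lemmas 2 and 3 give

$$V_Y^\tau(T)\le\tfrac{16}3R(T)+o(T),\qquad V_D^\tau(T)\le\tfrac{16}3R(T)+o(T).$$

If $Y$ or $D$ is identically zero, the corresponding bound is trivial.

By (5), $c_i\le\frac83(c_i^Y+c_i^D)$. Substituting in (16) gives the factor $\frac{55}9\cdot\frac83\cdot\frac{32}3<174$. ∎

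## Appendix F: Proof of Theorem 3

Suppose a reply with state $i$ arrives at age $d$, and the next reply arrives when that sample has age $L$. Let $a$ be the last time in $[0,L]$ with $m_i(a)\ge1/2$, or $0$ if there is none. By (3), $a\le4M_i(a)$.

On $(a,L]$ the MAP state has probability above $1/2$, so by continuity it is constant there. Hence $\hat x_i(u)=\hat x_i(u+d)$ for $a<u\le L-d$. The expected error between the two replies is therefore at most

$$a+M_i(L)-M_i(a)\le4M_i(L).$$

Here $L=D'+\Gamma_i+Z$, so (5) gives $\mathbb E[M_i(L)]\le12c_i$. The error time up to $T$ is thus at most $\mathbb E[D]+48V_Z^\tau(T)$, where $\tau$ is now the age-blind schedule. Its gaps are at least $\Gamma_i$, so (17) holds for it as well. The resulting factor is $48\cdot\frac{16}3=256$. ∎

## Appendix G: Proof of Theorem 4

### Lower bound

We show that for every state $i$ and every $L>0$,

$$\int_0^L\sum_jP_{i,j}(t)\,\theta_j\,dt\le24M_i(L)+\tfrac83c_i. \tag{18}$$

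States with $\mu_jL\le1$ have $\theta_j\le c_j/L$. By (7) and (5), together they contribute at most

$$\mathbb E[M_i(L+Z)]\le\tfrac83\big(M_i(L)+c_i\big).$$

Now let $\mu_jL>1$. Since $P_{j,j}(s+t)\ge P_{j,j}(s)P_{j,j}(t)$, the function $h_j$ is subadditive. Hence

$$\theta_j=\mathbb E[h_j(\xi_j)]\le\mathbb E\big[\lceil\xi_j/L\rceil\big]\max_{[0,L]}h_j\le2\max_{[0,L]}h_j.$$

By continuity, some $u_j\in[0,L]$ has $h_j(u_j)=\theta_j/2\le1/2$. Conditioning on $X(t)=j$ gives

$$\min\{P_{i,j}(t+u_j),\,1-P_{i,j}(t+u_j)\}\ge P_{i,j}(t)\,\theta_j/2.$$

Also, $\sum_j\min\{P_{i,j}(t),1-P_{i,j}(t)\}\le2m_i(t)$ for every $t$. Integrating, these states contribute at most $4M_i(2L)\le\frac{64}3M_i(L)$. This proves (18).

Take any stop-and-wait policy, with sampling schedule $\sigma$. Apply (18) conditionally on $\mathcal F_{\sigma_k}$ with $L=L_k$, sum over $k$, and use Lemma 2:

$$\mathbb E\int_0^T\theta_{X(t)}\,dt\le24U^\sigma(T)+\tfrac83V_Z^\sigma(T)\le\tfrac{80}3R(T)+o(T).$$

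The left side is $\Lambda T+o(T)$, so $\mathcal E^*\ge\Lambda/27$.

### Upper bound

Consider an auxiliary schedule $\sigma$ without delays. After a sample $i$, its next gap is an independent exponential time $\xi_i$ with mean $v_i=1/\mu_i$. Its samples form a Markov chain with positive transition matrix $K_{i,j}=\mathbb E[P_{i,j}(\xi_i)]$.

Let $\nu$ solve $\nu K=\nu$ and $\sum_i\nu_iv_i=1$. By the renewal theorem, $\nu_i$ is the long-run rate of samples equal to $i$, and

$$V_Z^\sigma(T)/T\to F:=\sum_i\nu_ic_i.$$

By (12) and $m_i\le h_i$, we have $\mathbb E[M_i(\xi_i)]\le c_i$. Hence $U^\sigma(T)\le V_Z^\sigma(T)$. Lemma 3 and (16) now give $\mathcal E_{\rm bal}\le\frac{880}{27}F$. It suffices to prove $F\le9.18\,\Lambda$.

Put $n_{i,j}=\nu_iK_{i,j}$. The $i$th row of $K$ satisfies $v_i(KQ)_{i,j}=K_{i,j}-\mathbb 1\{i=j\}$. So the probability vector $(\sum_in_{i,j}v_i)_j$ is annihilated by $Q$, and

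$$\sum_in_{i,j}=\nu_j,\qquad\sum_in_{i,j}v_i=\pi_j. \tag{19}$$

Write $F=F_1+F_2$, where

$$F_1=\sum_{i,j}n_{i,j}\,\mathbb E[M_j(Z);Z\le4v_i],\qquad F_2=\sum_{i,j}n_{i,j}\,\mathbb E[M_j(Z);Z>4v_i].$$

*Short delays.* By the strong Markov property at the first visit to $j$, the expected time spent in $j$ during a window of length $s$ is largest when the window starts in $j$. Thus $\int_{ks}^{(k+1)s}h_j\ge\int_0^sh_j\ge M_j(s)$ for all $k\ge 0$, and (12) gives

$$c_j\ge\sum_{k\ge0}e^{-\mu_j(k+1)s}M_j(s)=\frac{M_j(s)}{e^{\mu_js}-1}.$$

Since $\min\{1,e^x-1\}\le x/\ln2$ for $x\ge0$,

$$\mathbb E[M_j(Z);Z\le4v_i]\le\min\{c_j,M_j(4v_i)\}\le\frac{4v_i\theta_j}{\ln2}.$$

By (19), $F_1\le4\Lambda/\ln2$.

*Long delays.* Suppose $z>4v_i$ and put $y=4v_i/z<1$. By (7) and the first inequality in (4),

$$\sum_jK_{i,j}M_j(z)\le\mathbb E[M_i(z+\xi_i)]\le\Big(1+\frac{4z\,\mathbb E[\xi_i]+2\,\mathbb E[\xi_i^2]}{z^2}\Big)M_i(z)=\Big(1+y+\frac{y^2}4\Big)M_i(z). \tag{20}$$

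Hence $F_2\le\frac94\,\mathbb E[G(Z)]$, where $G(z)=\sum_i\nu_iM_i(z)\mathbb 1\{z>4v_i\}$.

To bound $G$, fix $z>0$. Let $\ell_i=\max\{0,\ln(z/(4v_i))\}$ and $\alpha=9/(8e)$. For all $i$ and $j$,

$$(1+\alpha)\,\mathbb 1\{z>4v_j\}\le e^\alpha\frac{v_i}{v_j}+\ell_i-\ell_j. \tag{21}$$

If $z\le4v_j$, this holds because $\ell_j=0$. Otherwise $\ell_i-\ell_j\ge-\ln(v_i/v_j)$, and $e^\alpha x-\ln x\ge1+\alpha$ for all $x>0$.

Multiply (21) by $n_{i,j}M_j(z)$, sum over $i$ and $j$, and use (19):

$$(1+\alpha)G(z)\le e^\alpha\sum_j\pi_j\mu_jM_j(z)+\sum_i\nu_i\ell_i\Big(\sum_jK_{i,j}M_j(z)-M_i(z)\Big).$$

In the last sum, only states with $z>4v_i$ contribute, and for them $\ell_i=\ln(1/y)$. Moreover,

$$\Big(y+\frac{y^2}4\Big)\ln\frac1y\le\frac1e+\frac1{8e}=\alpha.$$

So by (20), that sum is at most $\alpha G(z)$. Therefore $G(z)\le e^\alpha\sum_j\pi_j\mu_jM_j(z)$, and $\mathbb E[G(Z)]\le e^\alpha\Lambda$. Altogether,

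$$F\le\Big(\frac4{\ln2}+\frac94e^{9/(8e)}\Big)\Lambda\le9.18\,\Lambda,$$

and $\frac{880}{27}\cdot9.18<300$. ∎

## Appendix H: Proof of Theorem 5

Let $B=\{1,2\}$, so that $\pi(B)=\delta$. States $1$ and $2$ are symmetric, and

$$P_{0,B}(t)=\delta(1-e^{-t}),\quad P_{1,B}(t)=\delta+(1-\delta)e^{-t},\quad P_{1,1}(t)-P_{1,2}(t)=e^{-(2N+1-\delta)t}.$$

These formulas give three facts.

- The MAP estimate after a sample $0$ is always $0$, and $m_0\le\delta$.
- $M_1(t)\le\int_0^tP_{1,B}\le1+\delta t$.
- $h_1(t)\ge1/3$ for $t\ge1/N$, and $m_1(t)\ge1/3$ for $1/N\le t\le1$. In particular, $M_1(1)\ge1/6$.

*The balanced policy.* Let $q_i$ be the total rate out of $i$. From $h_i(t)\le q_it$ we get $\theta_i\le q_i/\mu_i$, so $\theta_i\le\sqrt{q_ic_i}$. Here $q_0=\delta$, $c_0\le\delta/N$, $q_1\le2N$ and $c_1\le2N^{-2}$. Thus $\Lambda\le3\delta/\sqrt N$, and Theorem 4 gives the stated bound.

For the other policies, $D=0$ means that a cycle starting from sample $i$ has length $L=W_i+Z$ for a constant $W_i$. By the renewal–reward theorem, long-run time fractions are ratios of steady-state expectations per cycle. Since $\mathbb E[(L-1/N)^+]\ge N^{-2}(N-1/N)\ge1/(2N)$,

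$$\mathbb E[L]\le 1/N+\mathbb E[(L-1/N)^+]\le3\,\mathbb E[(L-1/N)^+]. \tag{22}$$

*(a)* By (22) and the bound on $h_1$, a cycle starting in $B$ has expected error at least $\mathbb E[L]/9$. Let $\psi$ be the fraction of time that the estimate lies in $B$. Then $\mathcal E\ge\psi/9$ and $\mathcal E\ge\delta-\psi$. Hence $\mathcal E\ge\delta/10$.

*(b)* The sampling times are independent of $X$, so the samples have steady-state distribution $\pi$. When the age is at least $1/N$, revealing the state $1/N$ time units ago can only help the estimator. The error probability is then at least $\sum_i\pi_im_i(1/N)\ge\delta/3$. By (22), this is the case at least a third of the time. Hence $\mathcal E\ge\delta/9$.

*(c)* In $B$, the greedy wait minimizes

$$\rho(w)=\frac{\mathbb E[M_1(w+Z)]}{w+1/N},\qquad 0\le w\le N^2.$$

We have $\rho(N^2)\le2N^{-2}$. For $w\le2/N$, the numerator is at least $N^{-2}M_1(1)$, so $\rho(w)\ge1/(18N)$. For $2/N\le w\le1$, it is at least $(w-1/N)/3$, so $\rho(w)\ge1/9$. As $N\ge37$, the greedy wait exceeds $1$.

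A cycle starting in $B$ therefore has expected error at least $1/6$. Its expected time in $B$ is at most $1+\delta(N^2+1/N)\le3$. In a cycle starting at $0$, all time spent in $B$ is in error. So in every cycle, the expected error is at least $1/18$ of the expected time in $B$. Hence $\mathcal E\ge\delta/18$. ∎
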